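# The Exact Power of Adaptive Step Sizes in Stochastic Gradient Descent for Convex and Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Tang and Li proposed computing the step size of stochastic gradient descent (SGD) from the exact moments of the stochastic gradient, aiming at an $O(1/T)$ rate without variance reduction. We determine how fast any step-size rule can make SGD under additive Gaussian noise, even a rule that knows the objective. The rate $O(1/T)$ is attainable on every smooth confining objective, convex or not, if and only if the dimension $d$ is at most four. For $d\ge4$, the best exponent of $1/T$ for the optimality gap is $d/(2d-4)$ on convex functions and $2/(d-2)$ on non-convex functions. On every smooth strongly convex function, we find the exact order of the optimal iteration count. It has five regimes, from linear convergence for $d=1$, through $T^{-2}$ for $d=3$, to $T^{-1}$ for $d\ge5$. Each is attained by a rule that uses only the norm of the mean gradient. On isotropic quadratics with $d\ge5$, a perfect step size saves asymptotically a fraction $4/d$ of the classical iteration count.

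**Keywords:** stochastic gradient descent; adaptive step size; lower bounds; convex optimization; non-convex optimization

## 1. Introduction

Choosing the step size has been the main difficulty in using SGD since Robbins and Monro [2]. With persistent noise, the standard guarantees after $T$ iterations are $O(1/T)$ for strongly convex functions and $O(1/\sqrt T)$ for convex functions [3,4]. The latter rate also holds for the squared gradient norm of non-convex functions [5]. A natural hope is that a step size tracking the signal-to-noise ratio of the gradient can do better [6].

Chen, Tang and Li [1] pursued this idea in its ideal form. Their AdaSGD method and its momentum version AdaSGDM use

$$\eta_k=\delta_k\,\frac{\|E[g_k]\|}{(E\|g_k\|^2)^{1/2}-\|E[g_k]\|},\tag{1}$$

where $g_k$ is the stochastic gradient and both moments are exact. They state $O(1/T)$ bounds for convex and non-convex objectives. However, the constant in the denominator of their convex bound is at most $\min_{k\le T}\|E[g_k]\|^2/(4L\,E\|g_k\|^2)$. This tends to zero when the method converges and the noise persists. Their question therefore remains: how much can step sizes alone achieve?

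Existing lower bounds do not settle it. Information-theoretic bounds [7] hide the objective from the algorithm, whereas (1) uses exact information about it. Sharp analyses of SGD itself treat prescribed step sizes [8,9] or rules built from the observed stochastic gradients [10]. The zero-chain bound of Arjevani et al. [11] does cover arbitrary step sizes. It uses specially designed noise, and a non-convex instance whose dimension grows with the accuracy. On the positive side, Engquist, Ren and Yang [12] obtained algebraic rates of global convergence by injecting noise whose size depends on the objective value.

We fix the objective and optimize over all step-size rules. Table 1 gives the number of iterations needed to reach $f-f^*\le\varepsilon$.

**Table 1.** Iteration counts under the best rule, with $\ell=\log(1/\varepsilon)$. The first row is the exact order for every function in the class. In the other rows, each entry is attainable for every function, and no exponent can be lowered. Constants depend on the function.

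| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| Strongly convex | $\ell$ | $\ell^2\log\ell$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}/\ell$ | $\varepsilon^{-1}$ |
| Convex | $\ell$ | $\ell^2\log\ell$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-2+4/d}$ |
| Non-convex | $\ell$ | $\ell^2\log\ell$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-(d-2)/2}$ |

Our contributions are the following:

- For every objective with growth of order $p$ at its minimizer, we find the exact order of the optimal iteration count. The critical dimension is $2p$. For convex objectives, a rule of the form (1) has the optimal order among all rules (Theorem 1).
- For $d\ge5$, we prove a lower bound for every smooth objective, with a leading constant that is attained on isotropic quadratics (Theorem 2).
- We find the optimal exponents for the convex and non-convex classes. The rate $O(1/T)$ is always attainable exactly when $d\le4$, for both the optimality gap and the squared gradient norm (Theorems 3, 5 and 6).
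- For $d\ge3$, the dependence of the constants on the function is unavoidable. No rule improves the uniform convex rate $1/\sqrt T$, even with momentum and averaging (Theorem 4).

Several ingredients are classical. These are the recurrence and transience of Brownian motion, stabilization by multiplicative noise [13], steps proportional to the distance from a target [14], and superharmonic functions under Gaussian noise [15]. Our two-phase rules use a warm start in the spirit of Vavasis [16]. The main new tool is Lemma 2, a one-step inequality valid for all real step sizes at once.

Section 2 describes the model and the algorithm. Section 3 contains the convergence analysis. Section 4 gives examples, and Section 5 concludes.

## 2. Problem Statement

We study $\min_{x\in\mathbb R^d}f(x)$, starting from a fixed point $x_0$ that is not a minimizer.

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz, and $f$ attains its minimum $f^*$ at a point $x^*$. Moreover, $f$ is confining: for some $a,R_0>0$,*

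$$\langle\nabla f(x),x-x^*\rangle\ge a\,(1+\|\nabla f(x)\|^2)\quad\text{whenever }\|x-x^*\|\ge R_0 .$$

Every smooth convex function with a nonempty bounded set of minimizers is confining, since the left side is at least $\max\{f(x)-f^*,\|\nabla f(x)\|^2/L\}$. So is any smooth Lipschitz loss plus a ridge penalty.

**Assumption 2.** *The stochastic gradient is $g_k=\nabla f(x_k)+(\sigma/\sqrt d)\,\xi_k$, where $\sigma>0$ and $\xi_k\sim N(0,I)$ is independent of the past.*

The noise thus has total variance $\sigma^2$. Remark 1 treats other covariances. The next assumption is used only where stated.

**Assumption 3.** *The global minimizer is unique. For some $p\ge2$ and $A_1,A_2>0$, all $x$ near $x^*$ satisfy*

$$\langle\nabla f(x),x-x^*\rangle\ge A_1\|x-x^*\|^p,\qquad \|\nabla f(x)\|\le A_2\|x-x^*\|^{p-1}.$$

Smooth strongly convex functions satisfy this with $p=2$.

### 2.1. Stochastic Gradient Descent with Arbitrary Step Sizes

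The iteration is $x_{k+1}=x_k-\eta_kg_k$. A *rule* is any way of choosing $\eta_k\in\mathbb R$ before $\xi_k$ is drawn. It may use the entire past, extra randomness, the target accuracy and complete knowledge of $f$. Define

$$N_f(\varepsilon)=\inf_{\text{rules}}E\big[\min\{k:f(x_k)-f^*\le\varepsilon\}\big].$$

Define $N_f^\nabla(\varepsilon)$ in the same way with the condition $\|\nabla f(x_k)\|^2\le\varepsilon$, and let $\tau_r=\min\{k:\|x_k-x^*\|\le r\}$.

We call the rate $T^{-\alpha}$ *attainable* on $f$ if $N_f(\varepsilon)=O(\varepsilon^{-1/\alpha})$. A rule can set $\eta_k=0$ once it reaches the target. By Markov's inequality, the last iterate then has this rate with any fixed probability below one.

Our upper bounds use a *gauge*. This is a function $\varrho(x)$ that is comparable to $\|x-x^*\|$ near $x^*$ and bounded away from zero outside each neighborhood of $x^*$. The distance $\|x-x^*\|$ is always a gauge. Under Assumptions 1 and 3, so is $(f-f^*)^{1/p}$. If $f$ is also convex, so is $\|\nabla f\|^{1/(p-1)}$.

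**Algorithm 1** SGD with a gauge-dependent step size

```
Input: x_0, a gauge ϱ, a profile φ from Table 2, a constant c > 0
for k = 0, 1, 2, ... do
    η_k = c · φ(min{ϱ(x_k), e^(-3)})
    Draw the stochastic gradient g_k at x_k
    x_{k+1} = x_k − η_k g_k
end for
```

**Table 2.** Step profiles $\varphi$ and test functions $\Phi$, with $u=\log(1/\rho)$.

| Row | Dimension | $\varphi(\rho)$ | $\Phi(\rho)$ |
|---|---|---|---|
| (a) | $d=1$ | $\rho$ | $u$ |
| (b) | $d=2$ | $\rho/\sqrt{\log u}$ | $u^2\log u$ |
| (c) | $d\ge3$ | $\rho^{5/4}$ | $\rho^{2-d}-\rho^{5/2-d}$ |
| (d) | $d=2p$ | $\rho^pu$ | $\rho^{2-2p}/u$ |
| (e) | $d\ge2p$ | $\rho^p$ | $\rho^{2-2p}$ |

With the gradient-norm gauge, Algorithm 1 is AdaSGD with $\delta_k$ chosen as a function of the two moments in (1).

### 2.2. Momentum and Averaging

The momentum iteration is

$$y_{k+1}=\beta_ky_k-\eta_kg_k,\qquad x_{k+1}=x_k+y_{k+1},\qquad y_0=0.$$

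Its output is $\hat x=\sum_{k=0}^T\alpha_kx_k$, where $\sum_k\alpha_k=1$ and the numbers $\alpha_k,\beta_k$ are fixed in advance. This includes the averaged AdaSGDM iterate. Unrolling the recursion gives deterministic numbers $\gamma_k$ such that

$$\hat x=x_0-\sum_{k<T}\gamma_k\eta_kg_k.\tag{2}$$

Momentum and averaging are used only in Theorem 4.

## 3. Convergence Analysis

In the proofs we take $x^*=0$ and $f^*=0$. Dividing $f$ by $\sigma/\sqrt d$ and multiplying the steps by the same number, we also take $\sigma^2=d$. One step then reads

$$x^+=x-\eta(v+\xi),\qquad v=\nabla f(x),\qquad \rho=\|x\|,\qquad \|v\|\le L\rho .$$

Constants $C$ may depend on $f,d,x_0$, but never on $x,\eta,r,\varepsilon$ or $T$.

The *gain* of a function $V$ is $EV(x^+)-V(x)$. Suppose that $V\ge0$, that $V\ge H$ on a target set, and that outside the target the gain is at most $B$ for every real $\eta$. Under any rule, $V(x_k)-Bk$ stopped at the hitting time $\tau$ is a supermartingale. Hence

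$$P(\tau\le T)\le\frac{V(x_0)+BT}{H},\qquad E\tau\ge\frac{H-V(x_0)}{B}.\tag{3}$$

Our lower bounds on the order of the hitting time therefore hold in probability as well as in expectation.

### 3.1. Technical Lemmas

The first two lemmas limit what one step can achieve.

**Lemma 1.** *Let $x\ne0$, $\|v\|\le L\rho$ and $\eta\in\mathbb R$. For all $\lambda>0$,*

$$P\big(\|x^+\|\le\lambda\min\{\rho,1\}\big)\le C\lambda^d .$$

*Consequently, $E\|x^+\|^{-q}\le C_q\min\{\rho,1\}^{-q}$ for $0<q<d$.*

**Proof.** We may assume $\lambda\le1/4$ and $\eta\neq0$. If $|\eta|\ge1/(2L)$, the density of $x^+$ is at most $(2L)^d$. Otherwise $\|x-\eta v\|\ge\rho/2$, so on the ball of radius $\rho/4$ about the origin the density is at most $|\eta|^{-d}e^{-\rho^2/(32\eta^2)}\le C\rho^{-d}$. Multiplying by the volume proves the first claim. Integrating the tail proves the second. □

**Lemma 2.** *Let $d\ge3$, $x\ne0$, $v\in\mathbb R^d$ and $\eta\in\mathbb R$.*

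*(i) Let $w$ be a positive, differentiable, log-concave function on $(0,\infty)$ with $\kappa(t):=tw'(t)/w(t)>0$. Suppose that $V(x)=\int_0^\infty w(t)\,t^{-d/2}e^{-\|x\|^2/(2t)}dt$ is finite. Then*

$$EV(x^+)-V(x)\le\frac{e^{\|v\|^2}\|v\|^2\rho^2}{4}\int_0^\infty\frac{w(t)}{\kappa(t)}\,t^{-d/2-1}e^{-\rho^2/(4t)}dt.\tag{4}$$

*(ii) If $0<q<d-2$ and $\|v\|^2<d-2-q$, then*

$$E\|x^+\|^{-q}\le\rho^{-q}\Big(1-\frac{\|v\|^2}{d-2-q}\Big)^{-q/2}.\tag{5}$$

**Proof.** Convolving the Gaussian kernels and shifting $t$ gives

$$EV(x^+)=\int_{\eta^2}^\infty w(t-\eta^2)\,t^{-d/2}e^{-\|x-\eta v\|^2/(2t)}dt .$$

Log-concavity gives $w(t-\eta^2)\le w(t)e^{-\kappa(t)\eta^2/t}$. Also, $\|x-\eta v\|^2\ge\rho^2-2|\eta|\|v\|\rho$. Therefore

$$EV(x^+)\le\int_{\eta^2}^\infty w(t)\,t^{-d/2}e^{-\rho^2/(2t)}e^{h(t)}dt,\qquad h(t)=\frac{|\eta|\|v\|\rho-\kappa(t)\eta^2}{t}.\tag{6}$$

Maximizing over $\eta$, and separately using $|\eta|\le\sqrt t$, we obtain

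$$h(t)\le\frac{\|v\|^2\rho^2}{4\kappa(t)t},\qquad h(t)\le\frac{\|v\|\rho}{\sqrt t}\le\|v\|^2+\frac{\rho^2}{4t}.$$

Now use $e^h-1\le h_+e^{h_+}$, with the first bound in the factor and the second in the exponent. This proves (4).

For (ii), take $w(t)=t^\kappa$ with $2\kappa=d-2-q$. By scaling, $V(x)$ is a constant multiple of $\rho^{-q}$. Inserting the first bound on $h$ into (6) replaces $\rho^2$ by $\rho^2(1-\|v\|^2/(2\kappa))$, which gives (5). □

The third lemma supplies the matching upper bounds.

**Lemma 3.** *Let Assumptions 1 and 2 hold. For rows (d) and (e), let Assumption 3 hold as well. For any gauge and every sufficiently small fixed $c$, Algorithm 1 satisfies $E\tau_r=O(\Phi(r))$ as $r\to0$.*

**Proof.** We choose $\theta\in(0,1/2]$ first, then $c$, and then a small radius $\rho_0$. Let $r<\rho_0/2$. Set $V(y)=\Phi(\|y\|)$ for $(1-\theta)r\le\|y\|\le2\rho_0$, and extend $V$ continuously by constants on both sides of this shell. Then $V$ is positive, bounded and radially non-increasing.

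*Step 1: one iteration.* For $r<\rho<\rho_0$, put $\delta=\eta/\rho$ and

$$m=\min_{\|y-x\|\le\theta\rho}\Big\{\frac{\eta^2}{2}\Delta V(y)-\eta\langle v,\nabla V(y)\rangle\Big\}.$$

Write $x^+=X_1$, where $X_t=x-\eta(tv+W_t)$ and $W$ is a Brownian motion. Let $\zeta$ be the exit time of $X$ from the ball $\|y-x\|\le\theta\rho$. For small $\rho_0$ we have $\eta\|v\|\le\theta\rho/2$, so

$$P(\zeta<1)\le\pi:=2d\exp\big(-\theta^2/(8d\delta^2)\big).$$

Apply Itô's formula up to time $\min\{1,\zeta\}$. After time $\zeta$, the function $V$ can lose at most $\Phi(\rho/2)$. Thus, if $m\ge0$,

$$EV(x^+)-V(x)\ge(1-\pi)m-\pi\,\Phi(\rho/2).\tag{7}$$

In row (a), we have $V(X_\zeta)-V(X_1)\le2|X_1-X_\zeta|/\rho$. There, $\Phi(\rho/2)$ in (7) can be replaced by $4\delta$.

*Step 2: the gain is at least a constant $b>0$ that does not depend on $r$.* Near the origin, $\eta/\varphi(\rho)$ lies between two fixed multiples of $c$. Take $\theta=1/2$ in rows (a)–(c).

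- In row (a), the Laplacian term in $m$ is at least $2\delta^2/9$, and the drift term tends to zero with $\rho$. The loss $4\delta\pi$ is at most $\delta^2/10$ for small $c$.
- In row (b), $\Delta\Phi=\rho^{-2}(2\log u+3)$, so the Laplacian term is at least $c^2/C$. The drift term is $O(\eta u\log u)$, which tends to zero. For small $c$ we have $\pi\le4u^{-3}$, so the loss also tends to zero.
- In row (c), $\Delta\Phi=\frac12(d-\frac52)\rho^{1/2-d}$. The Laplacian term is at least $c^2\rho^{3-d}/C$, and it dominates the drift term, which is $O(\rho^{13/4-d})$.

In rows (d) and (e), take $\theta=\min\{1/2,A_1/(2A_2)\}$, so that $\langle v,y\rangle\ge A_1\rho^p/2$ on the ball. The respective Laplacians are

$$\rho^{-2p}\big(2u^{-3}-(d-2)u^{-2}\big)\qquad\text{and}\qquad-(2p-2)(d-2p)\rho^{-2p}.$$

In both rows, $\Delta\Phi\ge-C/\varphi^2$ and $-\Phi'\asymp\rho^{1-p}/\varphi$. Hence

$$m\ge C^{-1}\,\eta/\varphi(\rho)-C\big(\eta/\varphi(\rho)\big)^2,$$

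which is bounded below by a positive constant for small $c$. In rows (c)–(e), $\pi$ decays faster than every power of $\rho$, so the loss in (7) is negligible.

*Step 3: repeated attempts.* Take $c$ so small that $\eta\le a/d$ everywhere. For $\rho\ge R_0$, Assumption 1 gives

$$E\|x^+\|^2-\rho^2=-2\eta\langle v,x\rangle+\eta^2(\|v\|^2+d)\le-a\eta .$$

For $\rho_0/2<\rho<R_0$, one step enters the ball of radius $\rho_0/2$ with probability bounded below. So, for suitable $K_1$ and $K_2$, the function $K_1\rho^2+K_2\mathbf 1\{\rho>\rho_0/2\}$ has gain at most $-1$ outside that ball. The expected entrance time is therefore at most $K_1\rho^2+K_2$. The constant $K_1$ does not depend on $\rho_0$.

An *attempt* starts when $\|x_k\|\le\rho_0/2$. It ends in success when $\|x_k\|\le r$, or in failure when $\|x_k\|\ge\rho_0$. Conditionally on the past at its start, optional stopping gives

$$\Phi(\rho_0/2)+b\,E[\text{duration}]\le\Phi(\rho_0)+\Phi((1-\theta)r)\,P(\text{success}).$$

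Let $M$ be the number of attempts up to and including the first success, and let $S$ be their total duration. At most one of them succeeds, so summing yields

$$\big(\Phi(\rho_0/2)-\Phi(\rho_0)\big)EM+b\,ES\le\Phi((1-\theta)r).\tag{8}$$

Put $\omega=\sup_{0<\rho<\rho_0}E\|x^+\|^2$, which tends to zero with $\rho_0$. The squared norms of the endpoints of failed attempts have expected sum at most $\omega\,ES$. Adding the waiting times before and between attempts,

$$E\tau_r\le(1+K_1\omega)\,ES+K_2(1+EM)+K_1\|x_0\|^2.\tag{9}$$

Inequalities (8) and (9) prove the lemma. □

### 3.2. Optimal Adaptive Rates for Convex Functions

We begin with two results on individual objectives. Neither requires convexity.

**Theorem 1.** *Let Assumptions 1–3 hold, and put $\ell=\log(1/\varepsilon)$. As $\varepsilon\to0$,*

$$N_f(\varepsilon)\asymp\begin{cases}\ell,&d=1,\\ \ell^2\log\ell,&d=2,\\ \varepsilon^{-(d-2)/p},&3\le d<2p,\\ \varepsilon^{-2+2/p}/\ell,&d=2p,\\ \varepsilon^{-2+2/p},&d>2p.\end{cases}$$

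*Algorithm 1 attains these orders with any gauge. In particular, for convex $f$ they are attained by a step size that is a function of $\|E[g_k]\|$ alone.*

**Proof.** For small $\varepsilon$, the set $\{f\le\varepsilon\}$ lies between two balls with radii of order $\varepsilon^{1/p}$. Rows (a)–(e) of Lemma 3 give the five upper bounds. For the lower bounds we apply (3) to $\tau_r$. In each case we find a function $V$ whose gain and initial value are at most $C$.

*Case $d\ge3$.* Define $V$ as in Lemma 2(i), with the following weights.

| Regime | $w(t)$ | Order of $V$ at radius $r$ |
|---|---|---|
| $d<2p$ | $1+t^\gamma$, with $\gamma=\min\{p-d/2,\,1/4\}$ | $r^{2-d}$ |
| $d=2p$ | $\gamma t^\gamma$, with $\gamma=1/\log(1/r)\le1/4$ | $r^{2-2p}/\log(1/r)$ |
| $d>2p$ | $t^{d/2-p}$ | $r^{2-2p}$ |

In each regime, $w/\kappa\le Ct^{d/2-p}$ for $t\le1$, and $\int_1^\infty(w/\kappa)\,t^{-d/2-1}dt\le C$. In a fixed small neighborhood of the origin, $\|v\|\le A_2\rho^{p-1}\le1$. There, (4) bounds the gain by

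$$C\rho^{2p}\Big(1+\int_0^1t^{-p-1}e^{-\rho^2/(4t)}dt\Big)\le C.$$

The function $V$ is a sum of at most two powers $\rho^{-q}$ with $0<q\le d-2$ and bounded coefficients. Outside the neighborhood, Lemma 1 therefore gives $EV(x^+)\le C$.

*Case $d=1$.* Take $V=\log^+(1/\rho)$. Its gain is at most $E\log^+(\min\{\rho,1\}/|x^+|)$, which is bounded by Lemma 1.

*Case $d=2$.* Put $U=\log(\sqrt r/\rho)$ and $J=\frac12\log(1/r)$. Let $\Psi$ be the $C^1$ function that vanishes on $(-\infty,0]$ and satisfies $\Psi''(U)=\log(e+U)$ for $U>0$. Take $V=\Psi(\min\{U,J\})$. On the target, $V=\Psi(J)\asymp J^2\log J$.

If $\rho\ge\sqrt r$, Lemma 1 gives $EV(x^+)\le C$. Suppose that $r<\rho<\sqrt r$. The laws of $v+\xi$ and $\xi$ differ by at most $\|v\|\le L\sqrt r$ in total variation. Replacing $v$ by zero thus changes the gain by at most $L\sqrt r\,\Psi(J)\le C$.

With $v=0$ and $\delta=|\eta|/\rho>0$, rotational symmetry bounds the increment of $U$ by

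$$D=\max\{-\log\|e_1+\delta\xi\|,\,-\log4\}.$$

Averaging the logarithm over circles gives $E\log\|e_1+\delta\xi\|=E\log^+(\delta\|\xi\|)$. Since $\|e_1+\delta\xi\|\le2\max\{1,\delta\|\xi\|\}$,

$$ED\le-E\log^+(\delta\|\xi\|)+E\log^+(\delta\|\xi\|/2)\le-(\log2)\,e^{-2/\delta^2}.$$

By Lemma 1, each moment of $D$ is bounded uniformly in $\delta$. Moreover, $|D|\le2\delta\|\xi\|$ on the event $\delta\|\xi\|\le1/2$, whose complement has probability $e^{-1/(8\delta^2)}$. The Cauchy–Schwarz inequality then gives

$$E[D^2(1+D_+)]\le C\min\{\delta^2,1\}.$$

We also have $\Psi'(U)\ge\frac12U\log(e+U)$ and $\log(e+U+D_+)\le(1+D_+)\log(e+U)$. Taylor's formula bounds the gain by

$$\log(e+U)\Big(C\min\{\delta^2,1\}-\tfrac{\log2}{2}\,Ue^{-2/\delta^2}\Big).$$

If $\delta^2\le4/\log(e+U)$, this is at most $4C$. Otherwise $e^{-2/\delta^2}\ge(e+U)^{-1/2}$, and the expression is bounded above uniformly in $U$. □

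For $p=2$, the critical dimension is four. Above it, the same number appears in the leading constant.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $d\ge5$. As $r\to0$,*

$$\inf_{\text{rules}}E\tau_r\ge(1-o(1))\Big(1-\frac4d\Big)\frac{\sigma^2}{L^2r^2}.$$

*For $f(x)=\frac L2\|x-x^*\|^2$, this bound is attained asymptotically by*

$$\eta_k=\frac1L\min\Big\{\frac d{d-4}\cdot\frac{\|\nabla f(x_k)\|^2}{\sigma^2},\ \frac1{2d}\Big\}.$$

**Proof.** Fix a small $\gamma>0$ and take $V=r^\gamma\rho^{-2-\gamma}$, which is at least $r^{-2}$ on the target. For $r<\rho\le\gamma$, inequality (5) and $\|v\|\le L\rho$ bound the gain by $(1+O(\gamma))L^2/(d-4)$. For $\rho>\gamma$, Lemma 1 bounds it by $C_\gamma r^\gamma$. Apply (3), let $r\to0$, and then let $\gamma\to0$.

For the upper bound, we follow the proof of Lemma 3, with $a=1/(2L)$. Near the origin, $\eta=L\rho^2/(d-4)$. For $\Phi(\rho)=\rho^{-q}$ with $q\in\{3/2,2\}$, direct differentiation gives

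$$m=(1+O(\theta))\,\frac{qL^2\rho^{2-q}}{d-4}\Big(1-\frac{d-2-q}{2(d-4)}\Big)>0.$$

The loss in (7) is negligible for small $\rho_0$. With $q=2$, inequality (8) gives $ES\le(1+O(\theta))(d-4)/(L^2r^2)$. With $q=3/2$, it gives $EM=O(r^{-3/2})$. Choose $\rho_0$ so that also $K_1\omega\le\theta$, and apply (9). Finally, let $r\to0$ and then $\theta\to0$. □

On this quadratic, the schedule $\eta_k=1/(L(k+1))$ reaches mean squared error $r^2$ after $\sigma^2/(L^2r^2)$ steps. Complete knowledge thus saves the cost of four coordinates.

We now drop the growth assumption.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $f$ be convex. Then $N_f(\varepsilon)=O(\varepsilon^{-1/2})$ for $d=3$, and $N_f(\varepsilon)=O(\varepsilon^{-2+4/d})$ for $d\ge4$. In each of these dimensions, there is such a function for which the exponent cannot be lowered.*

**Proof.** Row (c) of Lemma 3, with the distance as gauge, reaches radius $r$ in $O(r^{2-d})$ expected steps. Since $f\le L\rho^2/2$, this proves the bound for $d=3$.

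For $d\ge4$, first reach radius $r=\varepsilon^{2/d}$, and then switch to the constant step $\eta=\varepsilon/(2d)\le1/L$. Convexity and smoothness give $\langle v,x\rangle\ge\max\{f(x),\|v\|^2/L\}$. While $f(x)>\varepsilon$,

$$E\|x^+\|^2\le\rho^2-\eta\langle v,x\rangle+\eta^2d\le\rho^2-\frac{\varepsilon^2}{4d}.$$

The second phase therefore takes at most $4dr^2/\varepsilon^2$ expected steps. Both phases cost $O(\varepsilon^{-2+4/d})$.

For sharpness, apply Theorem 1 to the convex function $f(x)=\int_0^{\|x\|}\min\{t,1\}^{p-1}dt$ with $p=\max\{2,d/2\}$. The resulting order is $\varepsilon^{-1/2}$ for $d=3$ and $\varepsilon^{-2+4/d}/\ell$ for $d\ge4$. □

These constants depend on $f$. The next theorem shows that this is necessary. It also shows that the convex bound in [1] cannot hold with a constant depending only on $L$, $\sigma$, $d$ and the momentum parameter.

**Theorem 4.** *Let Assumption 2 hold, and let $d\ge3$, $T\ge1$ and $L,R>0$. There is a convex function satisfying Assumption 1, with $\|x_0-x^*\|=R$, such that the following holds. For every rule and all momentum and averaging coefficients in Section 2.2,*

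$$f(\hat x)-f^*\ge\min\Big\{\frac{\sigma R}{128\sqrt T},\ \frac{LR^2}{512}\Big\}$$

*with probability at least $1-3^{2-d}$.*

**Proof.** Let $G=\min\{\sigma/(4\sqrt T),LR/16\}$ and $f(x)=\int_0^{\|x\|}\min\{Lt,G\}\,dt$. Define $z_0=x_0$ and $z_{k+1}=z_k-\gamma_k\eta_kg_k$. By (2), $z_T=\hat x$.

Take $q=(d-2)/2$. Every gradient satisfies $\|v\|^2\le d/(16T)\le q/(2T)$. Inequality (5) allows an arbitrary vector $v$ and any real step, so it applies to $z_k$ and gives

$$E\|\hat x\|^{-q}\le R^{-q}\Big(1-\frac1{2T}\Big)^{-qT/2}\le2^{q/2}R^{-q}.$$

Hence $P(\|\hat x\|\le R/16)\le(\sqrt2/16)^q\le3^{2-d}$. Outside this event, $f(\hat x)\ge GR/16-G^2/(2L)\ge GR/32$. □

### 3.3. Optimal Adaptive Rates for Non-Convex Optimization

We first consider convergence to the global minimum. Both hard instances in this subsection use the radii $r_j=2^{-j!}$, $j\ge1$, which satisfy $r_{j-1}=r_j^{1/j}$.

**Theorem 5.** *Under Assumptions 1 and 2,*

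$$N_f(\varepsilon)=\begin{cases}O(\ell),&d=1,\\ O(\ell^2\log\ell),&d=2,\\ O(\varepsilon^{-(d-2)/2}),&d\ge3.\end{cases}$$

*For every $d\ge3$, some function satisfying Assumption 1 has $N_f(\varepsilon)\ge\varepsilon^{-(d-2)/2+o(1)}$ along a sequence $\varepsilon\to0$.*

**Proof.** The upper bounds follow from $f\le L\rho^2/2$ and rows (a)–(c) of Lemma 3, with the distance as gauge.

Let $\chi$ be smooth and non-decreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Set

$$f(x)=\tfrac12(\|x\|-1)_+^2+\sum_{j\ge1}r_j^2\,\chi(\|x\|/r_j).$$

The gradients of the summands are uniformly Lipschitz and are supported on shells with disjoint interiors. Thus Assumption 1 holds. Moreover, $f(x)\le r_j^2/2$ forces $\rho\le r_j$.

Take $V=\rho^{2-d}$. For $r_j<\rho<r_{j-1}/2$ we have $v=0$, so the gain is non-positive because $V$ is superharmonic. For $\rho\ge r_{j-1}/2$, Lemma 1 bounds the gain by $Cr_{j-1}^{2-d}$. For large $j$, inequality (3) gives

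$$N_f(r_j^2/2)\ge C^{-1}(r_{j-1}/r_j)^{d-2}=C^{-1}r_j^{-(d-2)(1-1/j)}.\qquad\square$$

The non-convex theorems in [1] measure the smallest squared gradient norm among the iterates. This weaker criterion has the same threshold.

**Theorem 6.** *Let Assumption 2 hold. Then $N_f^\nabla(\varepsilon)=O(1/\varepsilon)$ for every $f$ satisfying Assumption 1 if and only if $d\le4$. For $d\ge5$, every such $f$ satisfies $N_f^\nabla(\varepsilon)=O(\varepsilon^{-2+4/d})$.*

**Proof.** For $d\le4$, combine Theorem 5 with $\|\nabla f\|^2\le2L(f-f^*)$.

Let $d\ge5$. As in Theorem 3, first reach radius $r=\varepsilon^{2/d}$, where $f\le Lr^2/2$. Then use $\eta=\varepsilon/(2Ld)$. While $\|v\|^2>\varepsilon$,

$$Ef(x^+)\le f(x)-\frac\eta2\|v\|^2+\frac{L\eta^2d}{2}\le f(x)-\frac{\varepsilon^2}{8Ld}.$$

The total expected time is $O(r^{2-d}+r^2/\varepsilon^2)=O(\varepsilon^{-2+4/d})$.

For the lower bound, define

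$$G(t)=\sum_{j\ge1}\min\{(t-r_j)_+,\,r_j\},\qquad f(x)=\int_0^{\|x\|}G(t)\,dt .$$

The function $G$ is non-decreasing, $1$-Lipschitz and positive for $t>0$. Hence $f$ is convex and satisfies Assumption 1. Fix a large $j$, and put

$$Y=r_j^2\,(r_{j-1}/\rho)^{5/2},\qquad V=\log(1+Y).$$

If $\rho\le r_{j-1}$, then $\|v\|\le2r_j$. Since $5/2<d-2$, inequality (5) gives $EY(x^+)\le(1+Cr_j^2)Y(x)$. If $\rho>r_{j-1}$, Lemma 1 gives $EY(x^+)\le Cr_j^2$. By Jensen's inequality, the gain of $V$ is at most $Cr_j^2$ in both cases.

The condition $\|v\|^2\le r_j^2/2$ forces $\rho\le2r_j$, and hence $Y\ge r_j^{-1/4}$ for large $j$. By (3),

$$N_f^\nabla(r_j^2/2)\ge C^{-1}r_j^{-2}\log(1/r_j),$$

so $N_f^\nabla(\varepsilon)$ is not $O(1/\varepsilon)$. □

**Remark 1.** The exponents in Theorems 1, 3, 5 and 6 are unchanged for Gaussian noise with any fixed covariance $\Sigma\succ0$. The substitution $y=\Sigma^{-1/2}x$ makes the noise standard and changes distances and drift norms by bounded factors. The lower bounds and the local estimates for rows (a)–(c) use only these norms. The estimates for row (e), the entrance time and the constant-step phases hold in the original coordinates, with $\Delta$ replaced by $\operatorname{tr}(\Sigma\nabla^2)$. In these four theorems, isotropy is used only to attain the logarithmic saving at $d=2p$.

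## 4. Examples

We illustrate the results on the convex test objectives of [1], under Assumption 2.

### 4.1. Regularized Regression

Ridge regression and $\ell_2$-regularized logistic regression are strongly convex. The instances in [1] have $10$ or $200$ parameters, so Theorem 1 gives $N_f(\varepsilon)\asymp1/\varepsilon$. This agrees with the slope $1/T$ reported there for mini-batch noise. In our model it is the ordinary strongly convex rate, and no step-size rule improves it. With three parameters, however, the step $\eta_k\propto\|\nabla f(x_k)\|^{5/4}$, capped as in Algorithm 1, attains $T^{-2}$.

### 4.2. Ill-Conditioned Quadratics

Let $f$ be quadratic with Hessian eigenvalues $0<\lambda_1\le\dots\le\lambda_d$, where $d\ge5$. Suppose that $x_0-x^*$ has a nonzero component along one of the first five eigenvectors. The projection of the iterates onto the first $n$ eigenvectors is itself SGD, on a $\lambda_n$-smooth function. Theorem 2 therefore gives

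$$\liminf_{r\to0}\ r^2\inf_{\text{rules}}E\tau_r\ \ge\ \frac{\sigma^2}{d}\max_{5\le n\le d}\frac{n-4}{\lambda_n^2}\ \ge\ \frac{\sigma^2}{d\,(1+\log d)}\sum_{n=5}^d\lambda_n^{-2}.$$

The asymptotic covariance of averaged SGD has trace $(\sigma^2/d)\sum_{n=1}^d\lambda_n^{-2}$ [3]. Apart from the four smallest eigenvalues and a logarithmic factor, a fully informed step size cannot beat this benchmark.

## 5. Conclusions and Future Work

Under Gaussian noise, step sizes alone deliver an $O(1/T)$ rate on every smooth confining objective exactly when $d\le4$. In low dimension, a rule can exploit favorable noise by shrinking the step whenever the iterate happens to approach the minimizer. Above the critical dimension, such events are too rare to improve the classical rate. For convex objectives with power growth, the moment information proposed in [1] already gives the optimal order.

The upper bounds need exact scalar information, and their constants can be large. For general objectives, our rules use the distance to a minimizer. The lower bounds apply to every rule, including those that estimate such information from past gradients.

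Three questions remain open. For $d\ge5$, we have only located the exponent of $1/\varepsilon$ for the squared gradient norm between $1$ and $2-4/d$. For momentum and averaging, we have proved the uniform bound of Theorem 4 but have not found the optimal rates on a fixed objective. Finally, we have not treated non-Gaussian noise, such as mini-batch noise.

## References

1. Chen, R.; Tang, X.; Li, X. Adaptive stochastic gradient descent method for convex and non-convex optimization. *Fractal Fract.* **2022**, *6*, 709.
2. Robbins, H.; Monro, S. A stochastic approximation method. *Ann. Math. Stat.* **1951**, *22*, 400–407.
3. Polyak, B.T.; Juditsky, A.B. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **1992**, *30*, 838–855.
4. Nemirovski, A.; Juditsky, A.; Lan, G.; Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* **2009**, *19*, 1574–1609.
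5. Ghadimi, S.; Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* **2013**, *23*, 2341–2368.
6. Schaul, T.; Zhang, S.; LeCun, Y. No more pesky learning rates. In Proceedings of ICML, 2013.
7. Agarwal, A.; Bartlett, P.L.; Ravikumar, P.; Wainwright, M.J. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory* **2012**, *58*, 3235–3249.
8. Nguyen, P.H.; Nguyen, L.M.; van Dijk, M. Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. In Proceedings of NeurIPS, 2019.
9. Grimmer, B.; Shen, Q. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. *arXiv* **2026**, arXiv:2610.42048.
10. Drori, Y.; Shamir, O. The complexity of finding stationary points with stochastic gradient descent. In Proceedings of ICML, 2020.
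11. Arjevani, Y.; Carmon, Y.; Duchi, J.C.; Foster, D.J.; Srebro, N.; Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.* **2023**, *199*, 165–214.
12. Engquist, B.; Ren, K.; Yang, Y. Adaptive state-dependent diffusion for derivative-free optimization. *arXiv* **2023**, arXiv:2302.04370.
13. Khasminskii, R. *Stochastic Stability of Differential Equations*, 2nd ed.; Springer: Berlin, Germany, 2012.
14. Muller, M.E. Some continuous Monte Carlo methods for the Dirichlet problem. *Ann. Math. Stat.* **1956**, *27*, 569–589.
15. Stein, C.M. Estimation of the mean of a multivariate normal distribution. *Ann. Stat.* **1981**, *9*, 1135–1151.
16. Vavasis, S.A. Black-box complexity of local minimization. *SIAM J. Optim.* **1993**, *3*, 60–80.
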